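# Algebras and Powers of Sums of Ridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomials, real exponential sums and trigonometric sums are algebras whose members are finite sums of ridge functions. We show that on a convex open subset of $\mathbb R^p$, $p\ge2$, every point-separating algebra of finite sums of continuous ridge functions lies in one of these three. For each $k\ge3$ we also find all $f$ whose first $k$ powers are such sums, assuming that $f$ is real analytic or is defined on all of $\mathbb R^p$.

## 1. Introduction and Statement of Main Results

This paper asks when the functions fitted by projection pursuit can be multiplied. Fix $p\ge2$ and a nonempty convex open set $\Omega\subset\mathbb R^p$. Let $\mathcal R$ be the space of functions on $\Omega$ of the form

$$f(z)=\sum_{i=1}^n g_i(\ell_i(z)).\tag{1.1}$$

Here $n$ is arbitrary, the $\ell_i$ are pairwise independent real linear forms, and the *components* $g_i$ are continuous. A single summand is a *ridge function*, and (1.1) is a *ridge sum*.

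Diaconis and Shahshahani (1983) give three density arguments for $\mathcal R$, in their Theorem 1, Theorem 2 and Application 2. Each finds inside $\mathcal R$ a class that is closed under multiplication. The three classes lie in the following algebras:

- $\mathcal E$, the finite linear combinations of $e^{\xi\cdot z}$, $\xi\in\mathbb R^p$;
- $\mathcal T$, the finite linear combinations of $\cos(\xi\cdot z)$ and $\sin(\xi\cdot z)$, $\xi\in\mathbb R^p$;
- $\mathcal P$, the polynomials.

Is there a fourth argument of this kind? There is not.

**THEOREM 1.** *An algebra contained in $\mathcal R$ that separates the points of $\Omega$ is contained in $\mathcal P$, in $\mathcal E$, or in $\mathcal T$.*

Nothing is assumed about smoothness, growth, or the number of directions. The theorem comes from a statement about a single function, in which the cube is already decisive.

**THEOREM 2.** *Suppose $f\in\mathcal R$ is not a ridge function, and that either $\Omega=\mathbb R^p$ or $f$ is real analytic. Let $k\ge3$. Then $f^2,\dots,f^k\in\mathcal R$ if and only if, off the zeros of $v$,*

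$$f=\frac uv+v^{k-1}w,\tag{1.2}$$

*where $u,v,w$ lie in the same one of $\mathcal P,\mathcal E,\mathcal T$, $v\not\equiv0$, and $u,v$ are functions of one and the same linear form. All powers of $f$ lie in $\mathcal R$ if and only if $f\in\mathcal P\cup\mathcal E\cup\mathcal T$.*

Sufficiency is easy. In the binomial expansion of $f^j$, $j\le k$, the term $(u/v)^j$ is a ridge function and the other terms have no denominator. The first step toward necessity needs only the square.

**THEOREM 3.** *Suppose $f\in\mathcal R$ is not a ridge function, and that either $\Omega=\mathbb R^p$ or $f$ is real analytic. If $f^2\in\mathcal R$, every $g_i$ extends to a meromorphic function on $\mathbb C$. If also $f^3\in\mathcal R$, at most one $g_i$ has poles.*

Section 2 proves Theorems 2 and 3 for analytic $f$. Section 3 treats continuous functions and proves Theorem 1.

**APPLICATION 1.** No finite number of powers can replace all of them. For $k\ge3$, the first $k$ powers of

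$$\frac1{1+x^2}+(1+x^2)^{k-1}y$$

are ridge sums on $\mathbb R^2$, and the next is not.

**APPLICATION 2.** On $\mathbb R^p$, an algebra in $\mathcal R$ either lies in one of $\mathcal P,\mathcal E,\mathcal T$ or consists of functions of one linear form.

Indeed, suppose it contains a function $f_0$ that is not a ridge function. For any member $f$ and small $\varepsilon$, neither is $f_0+\varepsilon f$, which therefore lies in one of the three algebras. Two values of $\varepsilon$ give the same algebra, so it contains $f_0$ and $f$. The three share only the constants, so this algebra does not depend on $f$.

If instead all members are ridge functions, they share a direction. For nonconstant $g,h$, the sum $g(x)+h(y)$ is a ridge function only if $g$ is affine, and $g$ and $g^2$ cannot both be affine.

**APPLICATION 3.** Let $f$ be a one-hidden-layer rectifier network on $\mathbb R^p$ that is not a ridge function. By Theorem 3, $f^2$ is not a one-hidden-layer network, whatever continuous activations are allowed.

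*Remark.* The hypotheses are needed.

- Theorem 2 fails for $k=2$. For the Weierstrass functions, Frobenius and Stickelberger (1880) found that
$$\bigl(\zeta(x)+\zeta(y)-\zeta(x+y)\bigr)^2=\wp(x)+\wp(y)+\wp(x+y).$$
With a rectangular lattice this gives a real analytic counterexample on a small square.
- The discontinuous sum $\lfloor x+y\rfloor-\lfloor x\rfloor-\lfloor y\rfloor$ equals all of its powers.
- On $(-1,1)^2$, the functions $g(x+y)+h(x-y)$ with $g=h=0$ on $(-\infty,1]$ form an algebra, which does not separate points.

The closest earlier work concerns the elliptic identity above. Calogero (1975), Buchstaber and Perelomov (1996), and Braden and Byatt-Smith (1999) solve the corresponding functional equation. There the unknown functions are assumed regular, $f$ has three directions, and $f^2$ must use the same three. The case of a product of two ridge functions is a classical equation of Wilson type, with exponential polynomial solutions; see Székelyhidi (1991). Hornik, Stinchcombe and White (1989) use $\mathcal T$ to prove universal approximation, and Pinkus (2015) and Ismailov (2020) survey the linear theory of $\mathcal R$. We have found no earlier classification of algebras in $\mathcal R$, or of powers with unrestricted directions. We do not classify the $f$ for which only $f$ and $f^2$ are known to be ridge sums.

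## 2. Proof and Discussion of Theorems 2 and 3

In this section functions are germs of holomorphic functions, and $\mathcal P$ includes complex polynomials. Linear forms remain real. Except in Lemma 2 and the final proof, we work in $\mathbb C^2$.

Let $\partial_i$ be a real directional derivative that kills $\ell_i$. By Theorem 3 of Diaconis and Shahshahani, whose proof applies to germs, $f$ has the form (1.1) exactly when $\partial_1\cdots\partial_nf=0$. Extend the list of forms to $\ell_1,\dots,\ell_N$, so that $L=\partial_1\cdots\partial_N$ kills the powers of $f$ under discussion. Put

$$d_i=\partial_if,\qquad M_i=\prod_{j\le n,\ j\ne i}\partial_j,\qquad K=N+n-2.$$

The function $M_if$ is a nonzero multiple of $g_i^{(n-1)}(\ell_i)$. So components are unique up to polynomials.

For $n\ge2$ and any $f$ of the form (1.1), Leibniz's rule gives

$$M_iL(f^2)=c_i\,d_i\,g_i^{(K)}(\ell_i)+\sum (D'f)(D''f),\qquad c_i\ne0.\tag{2.1}$$

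The sum runs over the splittings of the $K+1$ factors of $M_iL$ into products $D',D''$ of orders between $2$ and $K-1$. The other terms vanish because $\partial_1\cdots\partial_nf=0$.

Let $\mathcal X$ be the ring of exponential polynomials $\sum p_\xi(z)e^{\xi\cdot z}$ with complex frequencies $\xi$. Call one *pure* if all $p_\xi$ are constant. Let $\mathcal E_\theta$ be the ring of pure ones with frequencies in $e^{i\theta}\mathbb R^p$, and let $\Gamma$ be the set of complex multiples of real vectors. Three facts are used repeatedly.

**(A)** If a ridge sum lies in $\mathcal X$, so do its components, as one sees by isolating them with derivatives. Hence each frequency $\xi\ne0$ lies in $\Gamma$, and $p_\xi$ is a polynomial in $\xi\cdot z$.

**(B)** Let $\mathcal C$ be $\mathcal P$ or $\mathcal X$. Write $\mathcal C[\ell]$ for the finite sums of products of an element of $\mathcal C$ with a function of $\ell$. Each element of $\mathcal C[\ell_i]$ is killed by a nonzero polynomial in $\partial_i$, which is a power of $\partial_i$ if $\mathcal C=\mathcal P$. *If $U_i\in\mathcal C[\ell_i]$ and $\sum U_i=0$, then every $U_i\in\mathcal C$.* Indeed, $U_i$ is killed by two coprime operators. The ideal they generate contains a nonzero polynomial in each coordinate derivative alone, and a power of it when $\mathcal C=\mathcal P$.

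**(C)** In one variable, an entire quotient $F/G$ of exponential polynomials equals $H/q$, with $H\in\mathcal X$ and $q$ a polynomial (Ritt 1929; Shields 1963; Berenstein and Dostal 1974). *If $G$ is pure, then $F/G\in\mathcal X$.* Indeed, a linear factor of $q$ divides all coefficients of $GH$. It then divides all coefficients of $H$, because the pure sums form an integral domain, and so it cancels.

**LEMMA 1.** *Suppose $f$ and $f^2$ are ridge sums and $f$ is not a ridge function. Then all their components extend meromorphically to $\mathbb C$. Suppose $f^3$ is a ridge sum too. If $g_i$ has a pole of order $m$ at $s$, then $d_i$ vanishes to order at least $2m$ on $\ell_i=s$. Moreover, at most one $g_i$ has poles.*

*Proof.* Work at the origin. Write $\ell_i=a_i\cdot z$ with $|a_i|=1$, put $g_i=0$ for $i>n$, and let $f^2=\sum h_i(\ell_i)$. From $\partial_i(f^2)=2fd_i$ we get

$$g_i=\frac{\sum_{j\ne i}\partial_ih_j}{2\sum_{j\ne i}\partial_ig_j}-\sum_{j\ne i}g_j,\qquad h_i=f^2-\sum_{j\ne i}h_j.\tag{2.2}$$

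The denominator is $2d_i\not\equiv0$. Choose $\kappa\in(0,1)$ with $|a_i\cdot a_j|\le\kappa$ for $i\ne j$. If all components are meromorphic in the disc of radius $R$, then restricting (2.2) to the line $\mathbb Ca_i$ extends $g_i$ and $h_i$ to radius $R/\kappa$. Iterating proves the first claim.

The operator $L/\partial_i$ kills $f^2d_i=\partial_i(f^3)/3$. Each of its factors raises the order of a pole along $\ell_i=s$. So $f^2d_i$ has no such pole, which proves the second claim.

Suppose two components have poles, and move the origin to a point where two nonparallel polar lines cross. Let $m_i$ be the order of the pole of $g_i$ at $0$, and let $m=\max m_i$. Put

$$F=\lim_{t\to0}t^mf(tz)=\sum_{m_i=m}c_i\ell_i^{-m}.$$

Then $\partial_iF$ vanishes to order $2m_i$ on $\ell_i=0$. This is impossible if $F$ has only one term, because a second polar line passes through the origin.

Choose real coordinates and scalings with $\ell_i=y-\lambda_ix$. Near $\ell_i=0$, the other terms of $F$ expand as $\sum_qe_q\ell_i^qx^{-m-q}$. Applying $\partial_i$ shows that $e_q=0$ for $q<2m$. Thus $\Phi(y)=F(1,y)$ satisfies

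$$\Phi(y)=c_i(y-\lambda_i)^{-m}+O\bigl((y-\lambda_i)^{2m}\bigr).$$

Let $\bar\Phi$ have the conjugate coefficients, and sum over the indices occurring in $F$. The rational function $\Phi\bar\Phi\sum_j(y-\lambda_j)^{-1}$ is $O(y^{-3})$ at infinity. Its residue at $\lambda_i$ is

$$-|c_i|^2\sum_{j\ne i}(\lambda_i-\lambda_j)^{-2m}<0.$$

The residues must sum to zero, a contradiction. ■

For $m=1$, this last computation is a form of the identity behind the proof of Hilbert's inequality by Montgomery and Vaughan (1974). The next lemma settles the case in which all components but one are exponential polynomials.

**LEMMA 2.** *Let $p\ge2$ and $k\ge2$. Let $f=\varphi(x)+r$, where $x$ is a real linear form and $r\in\mathcal X$. Suppose $f$ is not a ridge function and $f,\dots,f^k$ are ridge sums. Then (1.2) holds with $u,v$ functions of $x$ and $u,v,w\in\mathcal A$, where $\mathcal A$ is $\mathcal P$ or some $\mathcal E_\theta$. If all powers of $f$ are ridge sums, then $f\in\mathcal A$. If $f$ is real, $\mathcal A$ can be replaced by one of the real algebras $\mathcal P,\mathcal E,\mathcal T$.*

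*Proof.* Take coordinates $(x,y_1,\dots,y_{p-1})$. Move into $\varphi$ every exponential monomial of $r$ that does not involve $y$.

Each power $f^j$, $j\le k$, is killed by a nonzero polynomial in $\partial/\partial y_i$, for each $i$. Isolating its components shows that those in directions other than $x$ are exponential polynomials. So $\partial(f^j)/\partial y_i\in\mathcal X$, and by induction

$$\varphi^j\,\partial r/\partial y_i\in\mathcal X\qquad(j\le k-1).\tag{2.3}$$

Some $\partial r/\partial y_i$ is nonzero. Comparing coefficients in $y$ shows that $\varphi$ is a quotient of exponential polynomials in $x$.

Call $qe^{\xi\cdot z}$ a *term* if $q\in\mathbb C[z,1/x]$ is homogeneous. Order terms first by degree, and then by a fixed translation-invariant total order on frequencies. Long division expands $\varphi$, and hence $f$, as a formal series in which every nonempty set of terms has a largest member. Such series form a ring in which leading terms multiply (Neumann 1949). By (A) and the first paragraph, every term of $f$ or $f^2$ with $\xi\ne0$ satisfies

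$$\xi\in\Gamma,\qquad q=c(\xi\cdot z)^{\deg q}.\tag{2.4}$$

For real $b$, let $\delta_b$ be the derivation that multiplies a term by $\xi\cdot b$. Since $2f\delta_bf=\delta_b(f^2)$, all terms of $f\delta_bf$ satisfy (2.4) and have $\xi\cdot b\ne0$.

If all frequencies of $f$ are zero, then $\varphi$ is rational and $r$ is a polynomial, and we take $\mathcal A=\mathcal P$. Assume they are not.

*Degrees.* Suppose the leading term $qe^{\xi\cdot z}$ of $f$ has degree $d\ge1$. Take $b$ with $\delta_bf\ne0$, and let $\eta$ be the frequency of the leading term of $\delta_bf$. Apply (2.4) to the leading term of $f\delta_bf$. Unique factorization shows that $q$ is a multiple of $(\eta\cdot z)^d$.

Thus $q=c(a\cdot z)^d$ for a real $a$, and $a\cdot b\ne0$ whenever $\delta_bf\ne0$. So all frequencies of $f$ are parallel to $a$. Write $f=G+P$, where $P$ is the part of frequency zero. For $b\perp a$, the part of $(b\cdot\nabla)(f^2)$ with nonzero frequencies is $2G\,(b\cdot\nabla)P$, and it vanishes by (2.4). Then $f$ is a function of $a\cdot z$, which was excluded.

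So no term has positive degree. Hence $r$ and $\varphi\,\partial r/\partial y_i$ are pure, $\varphi$ is a quotient of pure sums, and all terms have degree zero.

*Phases.* Subtract the constant term from $f$, and let $\xi\ne0$ be the largest frequency. Choose a real $b\perp\xi$ with $\delta_bf\ne0$, and let $\eta$ be the largest frequency of $\delta_bf$. Two nonparallel elements of $\Gamma$ have their sum in $\Gamma$ only if they lie in the same $e^{i\theta}\mathbb R^p$. This applies to $\xi$ and $\eta$. Call frequencies outside their space $e^{i\theta}\mathbb R^p$ *bad*.

Suppose $f$ has a bad frequency, and let $\beta$ be the largest. Then $\xi+\beta$ occurs in $f^2$, so $\beta=\tau\xi$ with $\tau$ not real. Consequently $\beta+\eta\notin\Gamma$, and this frequency must cancel in $f\delta_bf$. So $\delta_bf$ has a largest bad frequency $\beta'$, and $\xi+\beta'\notin\Gamma$. The larger of $\beta+\eta$ and $\xi+\beta'$ occurs in $f\delta_bf$ unless the two are equal. Hence $\beta'=\eta+(\tau-1)\xi$, which is not in $\Gamma$. This contradicts (2.4). So no frequency is bad, and we take $\mathcal A=\mathcal E_\theta$.

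*Divisibility.* In the case $\mathcal E_\theta$, the frequencies that occur lie in a finitely generated group. It has a basis extending a basis of its subgroup of frequencies parallel to $x$. So in both cases we work in a polynomial or Laurent polynomial ring, in which the functions of $x$ are those involving a certain subset of the variables.

Write $\varphi=u/v$ in lowest terms. By (2.3), $v^{k-1}$ divides every $\partial r/\partial y_i$. It therefore divides each coefficient of $r$ with respect to the remaining variables. This gives (1.2). If it holds for every $k$, then $v$ is a unit.

Finally, let $f$ be real. Then $\varphi$ and $r$ are real. In the case $\mathcal E_\theta$ the frequencies of $r$ are closed under conjugation, so they are real or imaginary. In all cases $\bar v$ is a unit times $v$. Multiplying $v$ by a square root of that unit makes $v$ real, and then $u$ and $w$ are real. ■

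**LEMMA 3.** *Let $E$ be a nonconstant function of $x$, and let $\Psi$ be a ridge sum in directions other than $x$. If $E\Psi$ is a ridge sum, then $\Psi\in\mathcal X$. If moreover $E$ is a polynomial, so is $\Psi$.*

*Proof.* Choose $L$ to kill $E\Psi$. Apply (2.1) to $E+\varepsilon\Psi$ and take the coefficient of $\varepsilon$. For each component $\psi_i$ of $\Psi$, this expresses $E'\psi_i^{(K)}$ as a sum of derivatives of $E$ times lower derivatives of the $\psi_j$. On a line $x=s$ with $E'(s)\ne0$, this is a linear system of ordinary differential equations with constant coefficients. So every $\psi_i\in\mathcal X$. The last claim follows from (A) applied to $E\Psi$. ■

It remains to show that entire components are exponential polynomials. We hold one component fixed and send the others to infinity, which lowers the number of directions.

In Lemmas 4 and 5, assume that $f,f^2,f^3$ are ridge sums and $f$ is not a ridge function. Assume also that $x=\ell_1$, that $g_1$ is entire, and that $f$ is not of the form $g(x)+cy$. Put

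$$\Lambda=2+\max_{i\le n,\ |\gamma|\le K}|\partial^\gamma d_i/d_i|.$$

The next lemma is a variant of the lemma on the logarithmic derivative, and its proof uses Borel's growth argument; see Hayman (1964).

**LEMMA 4.** *Some complex line $x=s$ contains points $z_1,z_2,\dots$ at which all $d_i$ are finite and nonzero and $|\nabla f(z_\nu)|\ge\Lambda(z_\nu)^\nu$.*

*Proof.* Let $j$ index the component with poles, or be arbitrary if there is none. By Lemma 1, the functions $H_i=d_jd_i$ are entire. Let $U$ be the set where none of them vanishes, and put $H=\max|H_i|$.

Suppose the lemma is false. Then the closed sets $\{s:\ |\nabla f|\le\Lambda^\nu\text{ on }U\cap\{x=s\}\}$ cover $\mathbb C$. By Baire's theorem there are a disc $\Delta$ and a fixed $\nu$ with

$$|\nabla f|\le\Lambda^\nu\quad\text{on }U\cap(\Delta\times\mathbb C).\tag{2.5}$$

Translate and rescale so that $0\in U$ and $\Delta$ contains the unit disc.

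For large $R$, take balls in the norm $(|x|^2+|y|^2/R^2)^{1/2}$. Constants below do not depend on $R$. Let $T(\tau)=\log\max_{B(0,\tau)}H$. Then $T(1/2)\to\infty$ as $R\to\infty$. Otherwise Liouville's theorem would make every $H_i$, and hence $\nabla f$, a function of $x$.

There is a $\tau\in[1/2,3/4]$ such that $T=T(\tau)$ and $\delta=T^{-2}$ satisfy $T(\tau+\delta)\le T+1$. If not, repeated steps $\tau\mapsto\tau+T(\tau)^{-2}$ would make $T$ unbounded before reaching $3/4$. By Cauchy's estimate, $H\ge e^T/2$ on a ball of radius $c\delta$ about a maximum point of $H$ on $B(0,\tau)$.

We claim that any ball $B(w,\rho)\subset B(0,\tau+\delta)$ contains a ball of radius $c\rho^5/T$ on which $|H_i|$ varies by a factor of at most $3$. The function $T+1-\log|H_i|$ is nonnegative and superharmonic on $B(0,\tau+\delta)$, and is at most $2T$ at $0$. So it is at most $CT\rho^{-4}$ somewhere in $B(w,\rho/2)$.

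Cut the radii from $\rho/2$ to $\rho$ into $\lceil CT\rho^{-4}\rceil$ equal steps. In one of these steps, the maximum of $|H_i|$ over the ball about $w$ grows by a factor of at most $e$. Cauchy's estimate at a maximum point of the inner ball proves the claim.

Apply the claim for $i=1,\dots,n$ in turn. We obtain a ball of radius $T^{-C}$ on which $H\ge e^T/2$ and each $|H_i|$ is constant up to a fixed factor. The same is then true of each $|d_i|$. At the center, $\Lambda\le T^{C'}$ and $|\nabla f|^2\ge ce^T$. This contradicts (2.5) for large $R$. ■

Translate $x$ so that $s=0$.

**LEMMA 5.** *There is a family $f_t=\sum_{k\ge-m}t^kF_k$, holomorphic for $z$ near $0$ and small $t\ne0$, with $m\ge1$ and $F_{-m}$ nonconstant, such that:*

(i) *$\partial_1\cdots\partial_nf_t=0$, $L(f_t^2)=L(f_t^3)=0$, and $\partial_if_t\not\equiv0$ for $i\le n$;*

(ii) *$M_1f_t=M_1f$;*

(iii) *for some $j\ne1$, all components of all $F_k$ in directions other than $\ell_j$ are entire.*

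*Proof.* Along a subsequence of the $z_\nu$, the same $d_i$ has the smallest modulus. Call it $d_*$, and let $d$ be any other. At these points, each $|d_i|$ with $i\ne*$ is comparable to $|\nabla f|$. Let $S$ be the $\mathbb C$-algebra generated by

$$\varepsilon=\frac1d,\qquad \frac d{d_i}\ (i\ne*),\qquad\frac{\partial^\gamma f}d\ (1\le|\gamma|\le K-1),\qquad\frac{\partial^\gamma d_*}{d_*}\ (|\gamma|\le K-2).$$

Every product in the sum in (2.1) has one factor that is a derivative of $d_*$, so it lies in $dd_*S$. Hence $g_*^{(K)}\in dS$, and $g_i^{(K)}\in d_*S\subset dS$ for $i\ne*$. So the derivatives of $f$ of order $K$ lie in $dS$, and those of $d_*$ of order $K-1$ lie in $d_*S$. It follows that $S$ is closed under differentiation. In particular, $\partial^\gamma f=d\,b_\gamma$ with $b_\gamma\in S$ for all $\gamma\ne0$.

Each generator is $O(\Lambda)$ at the points $z_\nu$, while $d$ exceeds every power of $\Lambda$ there. So $\varepsilon$ is not invertible in the restriction of $S$ to the line $x=0$. That restriction is the coordinate ring of an irreducible affine variety. By the Nullstellensatz, $\varepsilon$ vanishes at some point of the variety. Choose a holomorphic arc $\pi(t)$ in the variety through that point, with $\varepsilon$ and $d_*/d$ nonzero for $t\ne0$. Define

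$$f_t(z)=\frac1{\varepsilon(\pi(t))}\sum_{\gamma\ne0}b_\gamma(\pi(t))\frac{z^\gamma}{\gamma!}.$$

Each further derivative replaces $b_\gamma$ by $\partial b_\gamma+b_\gamma\,\partial d/d$, and the derivatives of the generators are fixed polynomials in the generators. By induction, $|b_\gamma(\pi(t))|\le C^{|\gamma|}|\gamma|!$. So the series converges near $z=0$, uniformly in $t$. We have $f_t(0)=0$, and one first derivative of $f_t$ at $0$ is $1/\varepsilon(\pi(t))$. Hence $m\ge1$ and $F_{-m}$ is nonconstant.

Any polynomial identity that holds for the Taylor coefficients of $f(z_0+z)-f(z_0)$, for all $z_0$ on the line, also holds for those of $f_t$. This gives (ii) and the equations in (i), since $L$ kills $(f-c)^2$ and $(f-c)^3$ for every constant $c$. Each $d/d_i$ with $i\ne*$ is a unit of $S$, and $d_*/d$ is nonzero at $\pi(t)$. So $\partial_if_t(0)\ne0$ for all $i\le n$.

By (i), $f_t$ is either a polynomial or not a ridge function. By Lemma 1 and (ii), at most one of its components has poles, and that one is not the first. So for some $j\ne1$, the functions $M_if_t$, $i\ne j$, are entire for all $t$ in a set of positive measure, which we may take close to $0$.

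We finish with the argument of Hartogs. Write $t^mM_if_t=\sum_qc_q(t)\ell_i^q$. The subharmonic functions $q^{-1}\log|c_q|$ are uniformly bounded above and tend to $-\infty$ on that set. By Fatou's lemma and the sub-mean value inequality, they tend to $-\infty$ uniformly near $t=0$. Cauchy's formula in $t$ now shows that each $M_iF_k$ is entire. ■

**PROPOSITION 1.** *If $f,f^2,f^3$ are ridge sums and $f$ is not a ridge function, then every entire component of $f$ is an exponential polynomial.*

*Proof.* We use induction on $n$; the case $n=1$ is vacuous. Let $g_1$ be entire and put $x=\ell_1$.

If $f=g(x)+cy$, then $c\ne0$, and $f\,\partial f/\partial y=cg(x)+c^2y$ is a ridge sum in directions other than $x$. By (B), $g$ is a polynomial, and so is $g_1$.

Otherwise take the family of Lemma 5, and put $E=F_{-m}$. By (ii), $M_1F_k=0$ for $k\ne0$, and $M_1F_0=M_1f$. So $E$ is a ridge sum in $n-1$ directions. By (i), $E^2$ and $E^3$ are ridge sums. For $l>-m$, so is the coefficient of $t^{l-m}$ in $f_t^2$, namely

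$$2EF_l+\sum_{-m<k<l}F_kF_{l-m-k}.\tag{2.6}$$

*Case 1: $E$ is a function of some $\ell_i$.* Let $\mathcal C=\mathcal P$ if $E$ is a polynomial, and $\mathcal C=\mathcal X$ otherwise. We show by induction on $l$ that $F_l$ is a function of $\ell_i$ plus an element of $\mathcal C$.

Let $\Psi$ be the sum of the components of $F_l$ other than the $i$th. By induction, (2.6) equals $2E\Psi$ plus an element of $\mathcal C[\ell_i]$. Kill that element with an operator $q(\partial_i)$ as in (B). Then $E\,q(\partial_i)\Psi$ is a ridge sum. Lemma 3 gives $q(\partial_i)\Psi\in\mathcal C$, and hence $\Psi\in\mathcal C$.

If $i\ne1$, it follows that $M_1f=M_1F_0\in\mathcal X$, as required.

If $i=1$, then $M_1E=0$ makes $E$ a polynomial, so $\mathcal C=\mathcal P$. Thus $F_0-g_1$ and all $F_k$ with $k\ne0$ are polynomials. Choose $l$ with $\partial_1F_l\ne0$. The coefficient of $t^l$ in $f_t\partial_1f_t$ is $g_1\partial_1F_l$ plus a polynomial, and it is a ridge sum in directions other than $x$. By (B), $g_1$ is rational. Being entire, it is a polynomial.

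*Case 2: $\partial_iE\ne0$ for all $i\le n$.* Then $E$ is either a polynomial or not a ridge function. By (iii) and the induction on $n$, its components other than the $j$th are exponential polynomials. So Lemma 2 provides an algebra $\mathcal A$ and a nonzero $v\in\mathcal A$, a function of $\ell_j$, such that $vE\in\mathcal A$ and $E$ is a function of $\ell_j$ plus an element of $\mathcal A$. (If $E$ is a polynomial, take $\mathcal A=\mathcal P$ and $v=1$.) Let $\mathcal C=\mathcal P$ if $\mathcal A=\mathcal P$, and $\mathcal C=\mathcal X$ otherwise.

We show by induction on $l$ that $F_l$ is a function of $\ell_j$ plus an element of $\mathcal C$. Let $\psi_i$ be the components of $F_l$, with $\psi_i=0$ for $i>n$, and let $h_i$ be the components of (2.6). Multiplying (2.6) by $v$ gives

$$\sum_{i\ne j}v(2E\psi_i-h_i)\in\mathcal C[\ell_j].$$

By (B), each summand $U_i$ lies in $\mathcal C$. Hence so does

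$$v\,\partial_iU_i-U_i\,\partial_iv=2(v^2\partial_iE)\,\psi_i.$$

For $i\le n$, the factor $v^2\partial_iE$ is a nonzero element of $\mathcal A$, and $\psi_i$ is entire by (iii). Restrict to a generic line through $0$. If $\mathcal A=\mathcal P$, then $\psi_i$ is an entire rational function, so it is a polynomial. Otherwise (C) gives $\psi_i\in\mathcal X$. This completes the induction on $l$. Since $j\ne1$, we again have $M_1f=M_1F_0\in\mathcal X$. ■

*Proof of Theorems 2 and 3 for analytic $f$.* The components are analytic, since each can be isolated by differentiation. Polynomials satisfy both theorems, so assume that $g_1$ is not a polynomial.

Some two points of $\Omega$ have equal values of $\ell_1$ and different values of $f$. Take a plane through them on which $\ell_1$ is nonconstant. Perturb it to a plane $\Pi$ on which $\ell_1,\dots,\ell_N$ are pairwise independent and $f$ is still not a function of $\ell_1$. Since $g_1$ is not a polynomial, $f|_\Pi$ is not a ridge function in any other direction either.

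Lemma 1, applied to $f|_\Pi$, gives Theorem 3. By Proposition 1, all $g_i$ but at most one are exponential polynomials. Lemma 2, applied in $\mathbb R^p$, gives Theorem 2. ■

## 3. Extension to Nondifferentiable Functions

We now show that continuity is enough. In Lemmas 6 and 7, $p=2$ and $f,f^2\in\mathcal R$. Derivatives are distributional. A *chord* is the nonempty intersection of a line with $\Omega$.

**LEMMA 6.** *Suppose $f$ is a ridge function near $z_0$. Then there is a chord on which $f=f(z_0)$, and near each point of which $f$ is constant in the direction of the chord.*

*Proof.* Let $f$ be a function of $x$ near $z_0$, and add $x$ to the list of forms. Follow the chord $x=x(z_0)$ from $z_0$. If $f$ is locally a function of $x$ all along it, we are done.

Otherwise let the origin be a first point of failure, approached from $y<0$. Write the other forms as $y-\lambda_jx$. Along the path so far, their components are polynomials whose sum is a function of $x$. So near the origin

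$$f=\gamma(x)+\sum_j\gamma_j(y-\lambda_jx),$$

where each $\gamma_j$ vanishes on the negative axis and $f=\gamma(x)$ near $z_0$. Discard those $\gamma_j$ that vanish near $0$. At least one remains.

Take the $j$ with the smallest $\lambda_j$. Near $(s,\lambda_js)$, for small $s>0$, we have $f=\gamma(x)+\gamma_j(\ell_j)$, so $L(\gamma\gamma_j)=0$ there. Suppose $\gamma$ is not constant near $s$. In the coordinates $(x,\ell_j)$, integrate against a test function $\chi(x)$ with $\int\gamma\chi'\ne0$. This gives a linear equation for $\gamma_j$ near $0$ with constant coefficients, whose leading coefficient is a nonzero multiple of $\int\gamma\chi'$. Then $\gamma_j$ vanishes near $0$, a contradiction.

So $\gamma$ is constant just to the right of $0$. The largest $\lambda_j$ gives the same conclusion on the left. Failure therefore implies that $f$ is constant near the starting point.

Now start again from $(s,\lambda_js)$. There $f$ has the value $f(z_0)$ and is locally a nonconstant function of $\ell_j$. So this time failure cannot occur. ■

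**LEMMA 7.** *Suppose $\Omega$ contains a disc on no open subset of which $f$ is a ridge function. Then every $g_i$ is real analytic on $\ell_i(\Omega)$.*

*Proof.* Normalize so that the disc contains the closed unit disc and $\ell_i=a_i\cdot z$ with $|a_i|=1$. For each $i$, use orthonormal coordinates with $x=\ell_i$. Choose a short open interval $J$ about $0$ such that $[-1,1]\times\bar J$ lies in the disc and $|\ell_j|<1$ on it for $j\ne i$. For $\chi\in C_c^\infty(J)$ with $\int\chi=0$, put

$$A_\chi(x)=\int f(x,y)\chi(y)\,dy.$$

This function is smooth, because $g_i$ drops out and the other components are convolved with $\chi$.

*The exceptional lines are finite in number.* Fix $s\in[-1,1]$ and an open interval $J'\subset J$. We claim that some $\chi$ supported in $J'$ makes $A_\chi$ not flat at $s$. If not, write the other components as $\gamma_j(y-\lambda_j(x-s))$. Flatness gives

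$$\sum_j\lambda_j^q\gamma_j^{(q+1)}=0\quad\text{on }J',\qquad q=0,1,2,\dots$$

Differentiating these equations to a common order and inverting a Vandermonde matrix shows that each $\gamma_j$ is a polynomial on $J'$. Then $\partial f/\partial y$ is a polynomial near $\{s\}\times J'$ that is flat along this segment. So it is zero, and $f$ is locally a ridge function, contrary to hypothesis.

It follows that the set $Z_i$ of $s\in[-1,1]$ at which all $A_\chi$ vanish is finite.

*Smoothness.* For each $s\in[-1,1]$, choose $\chi$ so that $\{s\}\times\operatorname{supp}\chi$ avoids the lines $\ell_j\in Z_j$, $j\ne i$. Require $A_\chi(s)\ne0$ if $s\notin Z_i$, and $A_\chi$ not flat at $s$ if $s\in Z_i$. On a small interval $V$ about $s$, $A_\chi$ then has no zeros outside $Z_i$, and $\ell_j(\bar V\times\operatorname{supp}\chi)\subset(-1,1)\setminus Z_j$ for $j\ne i$.

For each $i$, cover $[-1,1]$ by finitely many such $V$. Choose $\theta_j\in C_c^\infty((-1,1)\setminus Z_j)$ equal to $1$ on all the resulting compact images, and put $u_j=\theta_jg_j$.

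The integral $\int f^2\chi\,dy$ is smooth in $x$, since $f^2\in\mathcal R$. It equals $2g_iA_\chi+\sum_{j,k\ne i}\int g_jg_k\chi\,dy$, and the terms with $j=k$ are smooth. Dividing by $A_\chi$ and using a partition of unity gives

$$u_i(x)=\rho_i(x)+\sum_{j\ne k;\ j,k\ne i}\int u_j(\ell_j)u_k(\ell_k)\Phi_i(x,y)\,dy,$$

where $\rho_i$ and $\Phi_i$ are smooth and compactly supported.

Write $\ell_i=\alpha\ell_j+\beta\ell_k$; then $\alpha\beta\ne0$. The Fourier transform of the $(j,k)$ term at $\xi$ is the convolution of $\hat u_j\otimes\hat u_k$ with a rapidly decreasing function, evaluated at $(\alpha\xi,\beta\xi)$. Put $\omega(R)=\max_i\sup_{|\xi|\ge R}|\hat u_i(\xi)|$. For some $c\in(0,1)$ and every $q$, we obtain

$$\omega(R)\le C\,\omega(cR)^2+C_qR^{-q}.$$

By the Riemann–Lebesgue lemma, $C\omega(cR)\le c^q/2$ for large $R$. Hence $R^q\omega(R)$ is bounded for every $q$, and the $u_j$ are smooth. The $\theta_j$ may be enlarged at will, so $g_j$ is smooth on $(-1,1)\setminus Z_j$.

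*Analyticity.* Choose a point near which $f$ is smooth and no $d_i$ vanishes. On a line through it on which no $\ell_i$ is constant, (2.1) is an analytic system of ordinary differential equations for the $g_i$. So the $g_i$ are analytic near the corresponding points, and so are the components $h_i$ of $f^2$. Lemma 1 provides meromorphic extensions $\tilde g_i,\tilde h_i$.

Suppose $g_i=\tilde g_i$ and $h_i=\tilde h_i$ on $\ell_i(D)$ for all $i$, where $D$ is an open disc with closure in $\Omega$. Near a point where a line $\ell_i=\text{const}$ touches $D$, every other $\ell_j$ takes values in $\ell_j(D)$. So (2.2) holds there for both families, off a nowhere dense set. By continuity, the agreement extends past both ends of $\ell_i(D)$, and no poles occur. It therefore holds for the largest disc in $\Omega$ concentric with $D$. A chain of discs carries it through all of $\Omega$. ■

*Proof of Theorems 2 and 3 for $\Omega=\mathbb R^p$.* Assume that $f$ is not a polynomial, and choose the plane $\Pi$ as at the end of Section 2. Then $f|_\Pi$ is not a ridge function.

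Suppose it were one on an open subset. Lemma 6 would give a whole line near which the derivative of $f|_\Pi$ along that line vanishes. Every component whose form is nonconstant on the line would then be a polynomial on $\mathbb R$. So that derivative would be a polynomial vanishing on an open set, and $f|_\Pi$ would be a ridge function after all.

Lemma 7 therefore applies. All $g_i$ are analytic on $\mathbb R$, and we are in the case treated in Section 2. ■

*Proof of Theorem 1.* Adjoin the constants to the algebra, and fix a closed ball in $\Omega$. By the Stone–Weierstrass theorem, the algebra contains a function $f_0$ whose value at the center is below its minimum on the boundary sphere. For any member $f$ and small $\varepsilon$, the function $F=f_0+\varepsilon f$ has the same property. In particular, $F$ is not a ridge function.

Take a plane through the center on which the forms occurring in $F$ and $F^2$ are pairwise independent. Apply Lemma 6 to the open disc that the plane cuts from the ball. Every chord of this disc ends on the sphere, so the restriction of $F$ is not a ridge function near any point close to the center. By Lemma 7, the components of $F$ are analytic on the projections of the plane section of $\Omega$. As the plane varies, these projections cover each interval $\ell_i(\Omega)$. So $F$ is analytic on $\Omega$.

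All powers of $F$ lie in $\mathcal R$, so Theorem 2 puts $F$ in one of $\mathcal P,\mathcal E,\mathcal T$. Two values of $\varepsilon$ give the same algebra, which then contains $f_0$ and $f$. The nonconstant function $f_0$ lies in only one of the three, so this algebra is the same for every $f$. ■

## References

Berenstein, C. A. and Dostal, M. A. (1974). The Ritt theorem in several variables. *Ark. Mat.* 12, 267–280.

Braden, H. W. and Byatt-Smith, J. G. B. (1999). On a functional differential equation of determinantal type. *Bull. London Math. Soc.* 31, 463–470.

Buchstaber, V. M. and Perelomov, A. M. (1996). On the functional equation related to the quantum three-body problem. *Amer. Math. Soc. Transl.* (2) 175, 15–34.

Calogero, F. (1975). One-dimensional many-body problems with pair interactions whose exact ground-state wave function is of product type. *Lett. Nuovo Cimento* 13, 507–511.

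Diaconis, P. and Shahshahani, M. (1983). Projection pursuit regression: some mathematics. Technical Report 331, Department of Statistics, Stanford University.

Frobenius, G. and Stickelberger, L. (1880). Über die Addition und Multiplication der elliptischen Functionen. *J. Reine Angew. Math.* 88, 146–184.

Hayman, W. K. (1964). *Meromorphic Functions.* Clarendon Press, Oxford.

Hornik, K., Stinchcombe, M. and White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks* 2, 359–366.

Ismailov, V. E. (2020). Notes on ridge functions and neural networks. arXiv:2005.14125.

Montgomery, H. L. and Vaughan, R. C. (1974). Hilbert's inequality. *J. London Math. Soc.* (2) 8, 73–82.

Neumann, B. H. (1949). On ordered division rings. *Trans. Amer. Math. Soc.* 66, 202–252.

Pinkus, A. (2015). *Ridge Functions.* Cambridge University Press, Cambridge.

Ritt, J. F. (1929). On the zeros of exponential polynomials. *Trans. Amer. Math. Soc.* 31, 680–686.

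Shields, A. (1963). On quotients of exponential polynomials. *Comm. Pure Appl. Math.* 16, 27–31.

Székelyhidi, L. (1991). *Convolution Type Functional Equations on Topological Abelian Groups.* World Scientific, Singapore.
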